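\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Trust-region and $p$-regularized subproblems: a short proof that the
local nonglobal minimum is the second smallest stationary value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Song and Xia proved that a local nonglobal minimizer of the trust-region
subproblem, or of the $p$-regularized subproblem, has a smaller objective value
than every other nonglobal stationary point. We give a short self-contained
proof based on the chord joining the two points. It needs no eigenvalues, no
secular function and no characterization of local nonglobal minimizers.
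Uniqueness of the local nonglobal minimizer follows as a corollary.
\end{abstract}

\section{Introduction}\label{sec1}
The trust-region subproblem (TRS) asks for the minimum of a quadratic function,
not necessarily convex, on a Euclidean ball. It supplies the trial step of
trust-region methods \cite{Y15}.

Its global minimizers were characterized in the early 1980s
\cite{G81,S82,M83}. In 1994, Mart\'{\i}nez \cite{M94} showed that there is at
most one local nonglobal minimizer. He located its multiplier between two poles
of a secular function and determined the sign of the derivative there. In 1998,
Lucidi, Palagi and Roma \cite{LPR98} proved that this multiplier is positive.
As for general stationary points, Gander \cite{G80} had already ordered the
stationary values of a quadratically constrained least squares problem by their
multipliers.

The $p$-regularized subproblem ($p$-RS) replaces the ball by a penalty on the
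$p$-th power of the norm \cite{GRT10}. The case $p=3$ is the subproblem of
Nesterov and Polyak \cite{N06}. In 2017, Hsia, Sheu and Yuan \cite{HSY17}
characterized the global and local minimizers for all $p>2$, again through a
secular function, and showed that at most one local minimizer is nonglobal.

In 2021, Wang, Song and Xia \cite[Theorems 3.1 and 4.1]{WSX} proved for both
problems that the local nonglobal minimum is the second smallest stationary
value. Theirs is the only earlier proof known to us. They first order the
stationary values by the multipliers. The difficulty is then to show that the
local nonglobal minimizer has the largest multiplier among nonglobal stationary
points. For this they invoke the characterizations in
\cite{G81,M94,LPR98,HSY17}, together with the convexity of the secular function
or of a logarithmic variant of it. Related work on local nonglobal minimizers
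of more general problems \cite{SXL,AZY} also relies on diagonalization and
secular functions.

In this paper, we prove both theorems in full and replace that theory by one
observation. The chord from a stationary point $x$ to a stationary point $y$ is
conjugate to the hyperplane $x^\perp$ with respect to the Lagrangian Hessian
\emph{at $y$}. So if $x$ is a local minimizer, the chord points inward at $x$,
and the multiplier of $y$ is at least that of $x$, then the second-order
condition at $x$ certifies that $y$ is globally optimal. All that remains is to
look at the objective function along the chord.

Section \ref{sec2} recalls two textbook optimality conditions. Sections
\ref{sec3} and \ref{sec4} treat (TRS) and ($p$-RS), respectively. Section
\ref{sec5} discusses the scope of the argument.

\section{Preliminaries}\label{sec2}
\subsection{Stationary points of (TRS) and ($p$-RS)}
Let $Q\in\mathbb{R}^{n\times n}$ be symmetric, $c\in\mathbb{R}^n$, $\sigma>0$
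and $p>2$. With $\|\cdot\|$ the Euclidean norm, the two problems are
\begin{align*}
\text{(TRS)}\qquad&\min_{\|z\|\le1}\ f(z)=\tfrac12z^TQz+c^Tz,\\
\text{($p$-RS)}\qquad&\min_{z\in\mathbb{R}^n}\ g(z)=f(z)+\tfrac{\sigma}{p}\|z\|^p.
\end{align*}
We call $(x;\lambda)$ a \emph{stationary point} if
\begin{equation}\label{stat}
(Q+\lambda I)x+c=0,
\end{equation}
where
\begin{align*}
&\|x\|\le1,\quad\lambda\ge0,\quad\lambda(\|x\|^2-1)=0&&\text{for (TRS)},\\
&\lambda=\sigma\|x\|^{p-2}&&\text{for ($p$-RS)}.
\end{align*}
These are the KKT points of (TRS) and the critical points of $g$, and they
include all local minimizers. Since $p>2$, the function $g$ is twice
continuously differentiable, with $\nabla^2g(0)=Q$ and
\begin{equation}\label{hess}
\nabla^2g(z)=Q+\sigma\|z\|^{p-2}\Big(I+(p-2)\frac{zz^T}{\|z\|^2}\Big),
\qquad z\ne0.
\end{equation}

\subsection{Two standard optimality conditions}
We need Lagrangian sufficiency and the second-order necessary condition. Their
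usual proofs are included for completeness.

\begin{lem}\label{lem:std}
Let $(x;\lambda)$ be a stationary point of (TRS) or of ($p$-RS).
\begin{itemize}
\item[(a)] If $Q+\lambda I\succeq0$, then $x$ is a global minimizer.
\item[(b)] If $x$ is a local minimizer, then $w^T(Q+\lambda I)w\ge0$ for all
$w\perp x$.
\end{itemize}
\end{lem}
\begin{proof}
Put $L(z)=f(z)+\frac\lambda2\|z\|^2$. By \eqref{stat},
\begin{equation}\label{lag}
L(z)-L(x)=\tfrac12(z-x)^T(Q+\lambda I)(z-x).
\end{equation}

(a) By \eqref{lag}, $x$ minimizes $L$. It also minimizes the objective minus
$L$. For (TRS), this difference is $-\frac\lambda2\|z\|^2$, which is at least
$-\frac\lambda2=-\frac\lambda2\|x\|^2$ on the ball. For ($p$-RS), it is
$\frac\sigma ps^p-\frac\lambda2s^2$ with $s=\|z\|$, whose derivative
$\sigma s(s^{p-2}-\|x\|^{p-2})$ has the sign of $s-\|x\|$ for $s>0$.

(b) If $x=0$, then $\lambda=0$ and $Q$ is the Hessian at an unconstrained local
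minimizer, so $Q\succeq0$. Otherwise, scale $w\neq0$ so that $\|w\|=\|x\|$. The
circle $z=x\cos\theta+w\sin\theta$ is feasible, and on it the objective differs
from $L$ by a constant. Hence \eqref{lag} is nonnegative for small $\theta$.
Divide by $\theta^2$ and let $\theta\to0$.
\end{proof}

\section{On the second smallest stationary value of (TRS)}\label{sec3}
We begin with the chord lemma, which serves both problems.

\begin{lem}\label{lem:chord}
Let $(x;\lambda)$ and $(y;\mu)$ be stationary points of (TRS), or of ($p$-RS),
and put $d=y-x$. If $x$ is a local minimizer and $y$ is not a global minimizer,
then
\[
x^Td<0\ \Longrightarrow\ \mu<\lambda.
\]
\end{lem}
\begin{proof}
Subtracting the equations \eqref{stat} for $y$ and $x$ gives
\[
(Q+\mu I)d=(\lambda-\mu)x.
\]
Thus $w^T(Q+\mu I)d=0$ for all $w\perp x$. Since $x^Td\ne0$, every vector can
be written as $v=w+td$ with $w\perp x$ and $t\in\mathbb{R}$, and then
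\begin{equation}\label{key}
v^T(Q+\mu I)v=w^T(Q+\lambda I)w+(\mu-\lambda)\big(\|w\|^2-t^2x^Td\big).
\end{equation}
If $\mu\ge\lambda$, both terms on the right are nonnegative, the first by Lemma
\ref{lem:std}(b). Then $y$ is a global minimizer by Lemma \ref{lem:std}(a), a
contradiction.
\end{proof}

The first theorem of Wang, Song and Xia follows at once.

\begin{thm}\label{thm:trs}
Let $x$ be a local nonglobal minimizer of (TRS) with multiplier $\lambda$. Then
$f(x)<f(y)$ for every KKT point $(y;\mu)\ne(x;\lambda)$ such that $y$ is not a
global minimizer.
\end{thm}
\begin{proof}
An interior local minimizer of a quadratic function is global, so $\|x\|=1$. In
particular, $x$ determines $\lambda$ through \eqref{stat}, and so $d=y-x\ne0$.
Hence
\[
2x^Td=\|y\|^2-1-\|d\|^2<0,
\]
and Lemma \ref{lem:chord} gives $\mu<\lambda$. By complementarity,
$\mu(x+y)^Td=\mu(\|y\|^2-1)=0$. As $f$ is quadratic,
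\begin{equation}\label{gander}
f(y)-f(x)=\tfrac12\big(\nabla f(x)+\nabla f(y)\big)^Td
=-\tfrac12(\lambda x+\mu y)^Td=\tfrac12(\mu-\lambda)\,x^Td,
\end{equation}
which is positive.
\end{proof}

\begin{rem}
Identity \eqref{gander} is not new. It is due to Gander \cite{G80} when
$\|y\|=1$, and it underlies \cite[Lemma 3.1]{WSX}. Splitting a quadratic form
along a hyperplane and a conjugate direction is also a classical device. The
point of Lemma \ref{lem:chord} is that the chord supplies such a direction for
$Q+\mu I$, whether or not this matrix is invertible.
\end{rem}

Given two local nonglobal minimizers, Theorem \ref{thm:trs} would place each
strictly below the other. This recovers the theorem of Mart\'{\i}nez.

\begin{cor}[\cite{M94}]
(TRS) has at most one local nonglobal minimizer.
\end{cor}

\section{On the second smallest stationary value of ($p$-RS)}\label{sec4}
We need one more fact: along a line, the second derivative of $g$ increases
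with the distance from the origin.

\begin{lem}\label{lem:line}
Let $x,d\in\mathbb{R}^n$ with $d\ne0$, and put $\phi(t)=g(x+td)$ and
$r(t)=\|x+td\|$. Then
\[
r(t)>r(s)\ \Longrightarrow\ \phi''(t)>\phi''(s).
\]
\end{lem}
\begin{proof}
Let $a=\min_tr(t)$ and write $r=r(t)$. By Pythagoras' theorem,
$((x+td)^Td)^2=\|d\|^2(r^2-a^2)$. So \eqref{hess} gives
\[
\phi''(t)=d^TQd+\sigma\|d\|^2\,r^{p-2}
\Big[1+(p-2)\Big(1-\frac{a^2}{r^2}\Big)\Big],
\]
where $a^2/r^2$ is read as $0$ if $a=0$. For $r\ge a$, the factor $r^{p-2}$ is
nonnegative and strictly increasing, and the bracket is positive and
nondecreasing.
\end{proof}

We can now prove the second theorem of Wang, Song and Xia in the same steps as
the first.

\begin{thm}\label{thm:prs}
Let $p>2$ and let $x$ be a local nonglobal minimizer of ($p$-RS). Then
$g(x)<g(y)$ for every critical point $y\ne x$ that is not a global minimizer.
\end{thm}
\begin{proof}
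Take $d=y-x$ in Lemma \ref{lem:line}. We have $\phi'(0)=\phi'(1)=0$ and
$\phi''(0)\ge0$. If $x^Td\ge0$, then for all $t>0$ we get $r(t)>r(0)$ and hence
$\phi''(t)>0$, contrary to $\phi'(0)=\phi'(1)$. So $x^Td<0$, and Lemma
\ref{lem:chord} gives $\sigma\|y\|^{p-2}<\sigma\|x\|^{p-2}$. Therefore
\[
r(t)^2-r(1-t)^2=(1-2t)\big(\|x\|^2-\|y\|^2\big)>0,\qquad 0\le t<\tfrac12.
\]
Integrating by parts and using Lemma \ref{lem:line} again, we obtain
\[
g(y)-g(x)=\int_0^1\big(\tfrac12-t\big)\phi''(t)\,dt
=\int_0^{1/2}\big(\tfrac12-t\big)\big(\phi''(t)-\phi''(1-t)\big)\,dt>0.
\qedhere
\]
\end{proof}

\begin{rem}
The last step shows that, of two critical points, the one of larger norm has the
smaller value. This fact is part of \cite[Lemma 4.1]{WSX}, where it is derived
from the Cauchy--Schwarz inequality and a scalar inequality. Here it comes from
the error formula for the trapezoidal rule.
\end{rem}

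As in Section \ref{sec3}, uniqueness is immediate.

\begin{cor}[\cite{HSY17}]
For every $p>2$, ($p$-RS) has at most one local nonglobal minimizer.
\end{cor}

\section{Conclusion and discussions}\label{sec5}
Both theorems reduce to identity \eqref{key} and a computation along one chord.
The proofs also yield the strict inequality $\mu<\lambda$, on which the
generalized eigenvalue corollaries of \cite{WSX} are based. Since neither
eigenvalues nor compactness are used, the proofs remain valid for a bounded
self-adjoint operator $Q$ on a real Hilbert space.

There are limits to further extension. The regularizer cannot be an arbitrary
convex function of $\|z\|^2$, because several local nonglobal minimizers may
then occur \cite[Examples 1 and 2]{SXL}. Nor can the ball be replaced by an
intersection of two ellipsoids, as in the Celis--Dennis--Tapia (CDT)
subproblem, even if only the smallest local nonglobal minimum is considered.
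Take
\[
\min\ q(u,v)=\tfrac12v-u^2-v^2\qquad
\text{s.t.}\quad u^2+2v^2\le3,\quad 2u^2+v^2\le3.
\]
As $q$ is strictly concave, it has no interior local minimizer. Where only the
first constraint is active, $|v|>1$ and $q=v^2+\frac12v-3$ strictly increases
with $|v|$ on each arc. Where only the second is active, $|v|<1$ and
$q=\frac12(v-v^2-3)$ is strictly concave in $v$. So only the four corners can
be local minimizers. The corners $(\pm1,-1)$ give the global minimum
$-\frac52$. At $(\pm1,1)$,
\[
-\nabla q=\big(\pm2,\tfrac32\big)=\tfrac16(\pm2,4)+\tfrac5{12}(\pm4,2)
\]
is a positive combination of the two independent constraint gradients, so these
corners are strict local minimizers, with value $-\frac32$. But
$(0,-\sqrt{3/2})$ is a KKT point whose value $-\frac32-\frac{\sqrt6}{4}$ lies
strictly between $-\frac52$ and $-\frac32$. Thus the (CDT) part of Conjecture
5.1 in the arXiv version of \cite{WSX} does not hold.

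\end{document}
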